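# What Sequence Models Miss Along All Paths: a Tight Worst-Case Bound for Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Link predictors such as SP4LP embed the nodes once and then run a sequence model along the shortest paths between two endpoints. We determine how far this design can be pushed in the worst case. We allow any encoder that gives automorphic nodes equal embeddings, any sequence model, and all simple paths and walks between the endpoints. For infinitely many $n$, we construct a sparse $n$-node graph in which all but an $O(n^{-1/2})$ fraction of the links receive the same representation, although they form $n-O(\sqrt n)$ automorphism classes. This is optimal: in a connected graph, paths labeled by node orbits merge at most $n-\sqrt{n/2}$ classes of non-adjacent links. In a second family of graphs, reading $\Omega(n)$ paths jointly still merges $\Omega(n)$ classes, whereas $n$ paths suffice on every 2-connected graph. NBFNet-style message passing separates all these classes, and we prove that it is strictly more expressive than SP4LP.

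## 1 Introduction

A Graph Neural Network (GNN) gives automorphic nodes the same embedding. A link predictor that only combines the two endpoint embeddings therefore merges structurally different links, however powerful its encoder is [2, 3]. This is known as the automorphic node problem [4].

Ferrini et al. [1] address it with SP4LP, which feeds the embeddings along the shortest paths between the endpoints to a sequence model. They prove that SP4LP separates some links with automorphic endpoints and is strictly more expressive than several baselines. Their encoder and sequence model are interchangeable, and they propose using more paths as future work. It is natural to ask how much of the problem survives when all three ingredients are made as strong as possible.

In this paper we show that, in the worst case, almost all of it survives.

Our lower bound is **general**. The encoder may output the exact automorphism orbit of each node. The model may read every simple path, with the distances between its nodes, and the embedding sequence of every walk. No limit is placed on its size or running time.

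The bound is **tight**. The orbits of the two endpoints already leave at most $n-1$ possible classes for a link. We construct graphs in which all paths together still leave $n-O(\sqrt n)$, for almost every link. We also prove that the $\sqrt n$ term is necessary for non-adjacent links.

The obstruction is **robust**. A model could read $r$ paths at once and see how they intersect and which edges join them. A linear number of classes can still be merged for some $r=\Omega(n)$, while $r=n$ separates all classes in 2-connected graphs.

Finally, it **separates two paradigms**. The links of this second construction are all distinguished by message passing conditioned on the source, as in NBFNet [5]. Thus no path model of the above kind subsumes that scheme, although NBFNet was itself motivated by aggregation over paths.

## 2 Preliminaries

Graphs are finite, simple, undirected and connected. They have $n\ge2$ nodes and may carry node features. A *walk* may repeat nodes, and a *path* may not.

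**Definition 2.1** (*automorphic links*). An **automorphism** is a permutation of the nodes that preserves edges and features. The **orbit** of a node is the set of its images under automorphisms. A **link** is an ordered pair of distinct nodes. Links $(u,v)$ and $(u',v')$ are **automorphic** if an automorphism maps $\{u,v\}$ to $\{u',v'\}$. We call the equivalence classes **link classes**.

**Definition 2.2** (*structural encoder*). A node encoder is **structural** if it gives equal embeddings to nodes of the same orbit.

Every deterministic permutation-equivariant encoder is structural, including higher-order and subgraph GNNs. The most informative one outputs the orbit itself.

**Definition 2.3** (*more expressive* [1]). A link representation model $\mathcal M_2$ is **more expressive** than $\mathcal M_1$ if, in every graph, any two non-automorphic links separated by a function of $\mathcal M_1$ are separated by a function of $\mathcal M_2$. It is **strictly more expressive** if, in addition, the converse fails.

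**Definition 2.4** (*conditional GNN*). A **conditional GNN** represents $(u,v)$ by marking $u$ with an extra feature, running message passing, and reading the final state of $v$.

This is the scheme behind NBFNet. Recall that a round of color refinement replaces each node's color by that color together with the multiset of its neighbors' colors. By [6, Theorem 5.1], on any given graph some $T$-layer conditional GNN separates exactly the links separated by $T$ rounds of color refinement with the source marked.

## 3 Related Work

**Limits of Node-Based Link Representations.** Srinivasan and Ribeiro [2] and Zhang et al. [3] show that most expressive endpoint embeddings do not determine a link. Lachi et al. [7] compare link models that aggregate over neighborhoods, and Shao et al. [8] measure the fraction of edges that endpoint colors leave ambiguous. These limitations concern endpoints or neighborhoods. Our bound applies to models that read paths of every length, and it is quantitatively optimal.

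**Path-Based Methods.** NCN [9] pools embeddings of common neighbors, while GDGNN [10] and SP4LP [1] use shortest paths. Airale et al. [11] encode a node pair by its simple path counts and note that these do not identify the surrounding graph. Our links lie in a single 2-connected graph, and each node on a path is labeled by its orbit. The idea of showing a sequence model which of its nodes coincide or are adjacent comes from walk-based models such as CRaWl [12].

**Parity Constructions.** Our gates and flips are those of Cai, Fürer and Immerman [13]. The closest idea is due to Roberson [14], who uses parity gadgets to defeat homomorphism counts from graphs of bounded degree. Our treatment of walks rests on the same phenomenon. His result does not cover simple paths, whose homomorphic images have unbounded degree. We handle them by making many gates share two nodes, which a path can visit only once each. We must also ensure that orbit labels do not reveal the hidden parities.

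## 4 Path Models: The Limits of Sequence Modeling for Link Representation

Writing $h$ for the node embedding, SP4LP computes
$$\rho\Big(h(u),\,h(v),\,\mathrm{AGG}\{\!\{\phi(h(w_0),\dots,h(w_k))\}\!\}\Big),$$
where $(w_0,\dots,w_k)$ ranges over the shortest paths between $u$ and $v$, in both directions. We first define a much larger class of models.

**Definition 4.1** (*profile*). The **transcript** of an $r$-tuple of paths records their lengths, the orbit of the node at each position, and the graph distance between the nodes at any two positions, on the same path or on different paths. The **$r$-profile** of a link $(u,v)$ consists of:

- the multiset of transcripts of all $r$-tuples of $u$–$v$ paths;
- for each finite sequence of orbits, the number of $u$–$v$ walks that follow it.

**Definition 4.2** (*path model*). An **$r$-path model** is a link representation model whose functions, on each graph, agree on links with equal $r$-profiles.

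SP4LP is a 1-path model for every structural encoder and every $\phi$, $\mathrm{AGG}$ and $\rho$. It remains one if shortest paths are replaced by near-shortest paths, all paths or all walks. NCN, simple path counts, the Katz index and personalized PageRank are also 1-path models.

**Theorem 4.3.** *Let $r\ge1$ and $q=4^p$ with $p\ge3$. There is a 2-connected graph with constant features and $n=q^2+O(rq)$ nodes in which $q^2(q-1)^2$ non-adjacent links have the same $r$-profile and form $(q-1)^2$ link classes.*

*For fixed $r$, the graph has $O(n)$ edges. Every $r$-path model then gives a single representation to a $1-O(n^{-1/2})$ fraction of all links, spanning $n-O(\sqrt n)$ classes.*

The proof passes a bit through a chain of parity gates, each of which adds the same key bit. Recovering the bit requires reading the key at every gate. The key is stored in only two nodes, so a few paths must skip some gate. We use such chains to hide three quadratic forms. The automorphisms act on the endpoints only by translations, but the profiles are invariant under a much larger affine group. Complete proofs of all results are given in Appendix A.

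**Theorem 4.4.** *For every $r\ge1$ and every connected graph on $n$ nodes, the non-adjacent links with a given $r$-profile form at most $n-\sqrt{n/2}$ link classes.*

The proof uses only the orbit sequences of single paths, so the bound holds without distance information or walks. We next let $r$ grow with the graph.

**Theorem 4.5.**

*(a) For all $r,t\ge1$ there is a 2-connected graph with constant features and $O(2^t+r)$ nodes that contains $2^t$ pairwise non-automorphic links with the same $r$-profile. A conditional GNN gives these links pairwise distinct representations.*

*(b) The same holds with $O(2^t+rt)$ nodes and a conditional GNN with $O(r)$ layers.*

*(c) In a 2-connected graph on $n$ nodes, links with the same $n$-profile are automorphic.*

Taking $r=2^t$ in (a), a linear number of paths merges a linear number of classes. By (c) and Theorem 4.4, both quantities are optimal up to constant factors. Taking $r=1$ in (b), a conditional GNN of constant depth separates $\Omega(n)$ classes that every 1-path model merges. Each of these links has a unique shortest path, so the single-path implementation of SP4LP merges them too.

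### 4.1 Further comparison with NBFNet, Neo-GNN and BUDDY

Ferrini et al. prove that neither Neo-GNN [15] nor BUDDY [4] is more expressive than SP4LP, and leave the reverse comparison undecided [1, Theorem 4.5 and its proof]. The next statement shows that these models are incomparable with SP4LP, and places SP4LP strictly below conditional message passing.

**Proposition 4.6.** *Conditional GNNs are strictly more expressive than SP4LP with a message-passing encoder. With any structural encoder, SP4LP is not more expressive than Neo-GNN, nor than BUDDY with exact counts.*

## 5 Conclusion

We determined the worst-case power of sequence models that read structural node embeddings along paths. Reading all paths lowers the number of merged classes from at most $n-1$ only to $n-\Theta(\sqrt n)$. Separating all classes in 2-connected graphs requires $\Theta(n)$ paths to be read jointly.

**Limitations.** Our graphs are highly symmetric and contain nodes of large degree, so the results say nothing about benchmark accuracy. The sharp bound concerns non-adjacent links and is attained for infinitely many $n$. Encoders that break symmetry, such as random node identifiers, are not covered.

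**Future work.** It remains to determine how many classes a path model can merge on planar graphs or on graphs of bounded treewidth.

## A Proofs

### A.1 Hiding parities from paths

Bits are added in $\mathbb F_2$. A **variable** $Y$ is a pair of nodes $Y^0,Y^1$.

A **gate** $g=(Y,Z;K)$ involves three distinct variables, its *ends* $Y,Z$ and its *key* $K$, and has a *twist* $\theta_g\in\mathbb F_2$. For each $a,b\in\mathbb F_2$ it contains:

- a *gate node* $g^{ab}$, adjacent to $Y^a$ and $Z^b$;
- a *tap* $\tilde g^{ab}$, adjacent to $g^{ab}$ and $K^{a+b+\theta_g}$.

A **relay** of length $m$ from $W_0$ to $W_m$ with key $K$ consists of the gates $(W_{j-1},W_j;K)$ for $1\le j\le m$. Its *interior* variables $W_1,\dots,W_{m-1}$ are used nowhere else.

A **core** consists of variables, gates and further *plain* nodes, and has no isolated nodes. Apart from the edges above, each edge joins a plain node to a plain or variable node. The nodes are partitioned into **types**, subject to three rules:

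- No type mixes variable nodes, gate nodes, taps and plain nodes.
- The two nodes of a variable share a type, as do the four gate nodes of a gate.
- Two taps share a type exactly when their gate nodes do.

We encode the types by adding a **frame**. Number the non-tap types $1,\dots,\tau$. Add nodes $\nu_0,\nu_1,\eta_1,\dots,\eta_\tau,\mu_1,\dots,\mu_\tau$, with edges $\nu_0\nu_1$, all $\nu_1\eta_i$, and $\eta_i\mu_j$ for $i\le j$. Join $\mu_j$ to every node of type $j$. Finally, add a node $\omega$ adjacent to all others.

Each frame node has its own type. We call the resulting graph $G^\theta$ and give it constant features. Its node set does not depend on $\theta$.

**Lemma A.1.** *$G^\theta$ is 2-connected and has diameter two. A constant number of rounds of color refinement separates nodes of different types. In particular, automorphisms preserve types.*

*Proof.* The node $\omega$ is the only one of degree $n-1$, and $\nu_0$ is the only one of degree two. In $G^\theta-\omega$, the nodes at distance $1,\dots,5$ from $\nu_0$ are respectively $\nu_1$, the $\eta_i$, the $\mu_j$, the non-tap core nodes and the taps. So $G^\theta-\omega$ is connected, which gives the first claim.

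Color refinement finds these layers in a constant number of rounds. It then identifies each $\eta_i$ and $\mu_j$ by its degree in the bipartite graph between their two layers. The type of a non-tap core node is given by its neighbor $\mu_j$, and the type of a tap by its gate node. ∎

To **flip** a variable $Y$, swap $Y^0$ and $Y^1$. In every gate with end $Y$, also complement the corresponding index of the gate nodes and taps. This changes the twist of exactly the gates that involve $Y$, as an end or as a key.

A set of flips, together with a type-preserving permutation of the plain nodes, is **admissible** if it preserves the edges at plain nodes. It then defines a type-preserving isomorphism $G^\theta\to G^{\theta'}$ that maps each gate to itself. Flips of variables with no plain neighbor are admissible with all plain nodes fixed.

The **typed profile** is defined like the profile, with types in place of orbits. A set of gates is **light** if it contains at most $6r$ gates with any given key.

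**Lemma A.2.** *Let $(u,v)$ and $(u',v')$ be links between plain nodes, and let $\theta,\theta'$ be twists. Suppose that, for every light set $S$, some admissible set of flips maps $(u,v)$ to $(u',v')$ and maps $\theta$ to a twist $\theta_S$ that agrees with $\theta'$ on $S$. Then $(u,v)$ in $G^\theta$ and $(u',v')$ in $G^{\theta'}$ have the same typed $r$-profile.*

*Proof.* **Paths.** A tuple of paths *touches* a gate if it visits one of its taps. A tap of a gate with key $K$ has three neighbors: its gate node, a node of $K$, and $\omega$. A path through it therefore uses an edge from the tap to $\{K^0,K^1,\omega\}$. A path has at most six edges at these three nodes. Hence, for any twist, an $r$-tuple of paths between plain nodes touches a light set.

Fix a light set $S$ and consider only tuples that touch exactly $S$. The given flips map those of $(u,v)$ in $G^\theta$ bijectively to those of $(u',v')$ in $G^{\theta_S}$, preserving typed transcripts.

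The graphs $G^{\theta_S}$ and $G^{\theta'}$ differ only in edges at taps of gates outside $S$, which these tuples avoid. So the tuples are the same in both graphs and induce the same subgraphs. As both graphs have diameter two, the distances agree as well. Summing over $S$ shows that the multisets of transcripts are equal.

**Walks.** By the case $S=\emptyset$, it suffices to show that changing one twist $\theta_g$ preserves typed walk counts between plain nodes. Consider the maximal segments of a walk inside the eight nodes of $g$. Each stays in one pair $\{g^{ab},\tilde g^{ab}\}$ and is determined by $(a,b)$ and its type sequence.

Fix the positions and type sequences of these segments, and all other nodes of the walk. The indices $(a,b)$ can then be chosen independently for each segment. The node before a segment and the node after it each impose one condition. This condition is always true, always false, or prescribes one of $a$, $b$ and $a+b+\theta_g$.

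Any two of the forms $a$, $b$, $a+b$ are linearly independent. Whether two prescriptions of $a+b+\theta_g$ are consistent does not depend on $\theta_g$. So the number of valid pairs $(a,b)$ does not depend on $\theta_g$. ∎

### A.2 Proof of Theorem 4.3

Let $F=\mathbb F_2[\gamma]$ be the field with $2^p$ elements, with trace $\mathrm{Tr}:F\to\mathbb F_2$. Let $X=F^2$, so $|X|=q$. Let $\mathcal A$ be the space of the $2q$ affine functions $X\to\mathbb F_2$, where affine always means over $\mathbb F_2$. Define
$$Q_1(x)=\mathrm{Tr}(x_1x_2),\qquad Q_2(x)=\mathrm{Tr}(\gamma x_1x_2),\qquad Q_3(x)=\mathrm{Tr}(x_1x_2^2).$$

**Lemma A.3.** *An affine permutation $\pi$ of $X$ satisfies $Q_e\circ\pi+Q_e\in\mathcal A$ for $e=1,2,3$ if and only if it is a translation.*

*Proof.* The forms $B_e(x,y)=Q_e(x+y)+Q_e(x)+Q_e(y)$ are $\mathbb F_2$-bilinear, so translations satisfy the condition. Conversely, the condition implies that the linear part $L$ of $\pi$ preserves each $B_e$.

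The form $B_1(x,y)=\mathrm{Tr}(x_1y_2+x_2y_1)$ is nondegenerate, and $B_2(x,y)=B_1(\gamma x,y)$. Hence
$$B_1(\gamma Lx,Ly)=B_2(x,y)=B_1(L(\gamma x),Ly).$$
So $L$ commutes with $\gamma$ and is $F$-linear. Write $Lx=(ax_1+bx_2,\;cx_1+dx_2)$. Preservation of $B_1$ gives $ad+bc=1$.

Let $C(x)=x_1x_2^2$ and $\Delta(x)=C(Lx)+C(x)$. For $\lambda\in F$ we have $B_3(x,\lambda x)=\mathrm{Tr}((\lambda^2+\lambda)C(x))$, and so $\mathrm{Tr}((\lambda^2+\lambda)\Delta(x))=0$. The elements $\lambda^2+\lambda$ form the hyperplane $\ker\mathrm{Tr}$, whose annihilator is $\mathbb F_2$. Thus $\Delta$ takes values in $\mathbb F_2$.

We also have $\Delta(\lambda x)=\lambda^3\Delta(x)$, and some $\lambda$ has $\lambda^3\notin\mathbb F_2$ because $|F|\ge8$. So $\Delta$ vanishes everywhere. Its degree is less than $|F|$, so it is the zero polynomial. Comparing coefficients gives $ac^2=bc^2=bd^2=0$ and $ad^2=1$. Hence $b=c=0$, and $ad=1$ yields $a=d=1$. ∎

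**Construction.** The plain nodes include the *main nodes* $X\times X$ and the *ports* $(h,x)$, for $h\in\{1,2\}$ and $x\in X$. The main node $(x,x')$ is adjacent to the ports $(1,x)$ and $(2,x')$.

Put $m=6r+2$. For each $h\in\{1,2\}$ and $e\in\{1,2,3\}$, add a separate *layer* containing:

- for each $x\in X$, a relay of length $m$ from $Y_x$ to $Z_x$ with its own key $K_x$, where both nodes of $Y_x$ are adjacent to the port $(h,x)$;
- for each $f\in\mathcal A$, a plain node $y_f$ adjacent to all $Y_x^{f(x)}$, and a plain node $z_f$ adjacent to all $Z_x^{f(x)}$.

The twist $\theta^*$ equals $Q_e(x)$ on the last gate of relay $x$ and is zero elsewhere. The main nodes form one type. The other types are obtained by forgetting $x$, $f$ and the bit superscripts, while keeping $h$, $e$ and the position in the relay.

Let $G=G^{\theta^*}$. It has $q^2+O(rq)$ nodes and, for fixed $r$, $O(q^2)$ edges.

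We use three kinds of type-preserving isomorphisms between the graphs $G^\theta$.

1. Keys and interior variables can be flipped freely.
2. For $f\in\mathcal A$, we can flip all $Y_x$ of a layer with $f(x)=1$, sending $y_{f'}$ to $y_{f'+f}$. The same holds for the $Z_x$.
3. An affine permutation $\pi$ can be applied on side $h$. It renames $x$ to $\pi(x)$ in the ports and relays of that side and in coordinate $h$ of the main nodes. It renames $f$ to $f\circ\pi^{-1}$.

**Step 1: the types are the orbits of $G$.** By Lemma A.1 it suffices to show that the automorphisms are transitive on each type. The following maps preserve $\theta^*$.

- Translate side $h$ by $\xi$. Then, in each of its layers, flip the $Z_x$ according to the affine function $Q_e(x+\xi)+Q_e(x)$.
- For $f\in\mathcal A$, flip $W_0,\dots,W_m$ in all relays $x$ of one layer with $f(x)=1$.
- In one relay, flip the key and $W_1,W_3,\dots,W_{m-1}$.

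Maps of the first kind are transitive on the main nodes, on the ports of each side, and on the relays of each layer. Those of the second kind are transitive on the $y_f$ and on the $z_f$.

Within a relay, the second kind flips both ends of each gate. The third kind flips the key and exactly one end of each gate. Together they are transitive on each variable, and on the gate nodes and the taps of each gate.

**Step 2: automorphisms translate the main nodes.** Let $\sigma$ be an automorphism, and let $\pi$ be the permutation that it induces on the ports of side $h$. Fix a layer $(h,e)$. Its relays, with their keys, are the components of the subgraph induced by its non-plain nodes. The port $(h,x)$ is adjacent only to relay $x$ among them. So $\sigma$ maps relay $x$ to relay $\pi(x)$, and each variable and gate to its counterpart.

Suppose $\sigma$ adds $f_j(x)$ to the superscript of $W_j$ and $\kappa(x)$ to that of the key. A gate node is determined by its neighbors in its two ends. Following its tap to the key gives
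$$\theta^*_j(\pi x)+\theta^*_j(x)=f_{j-1}(x)+f_j(x)+\kappa(x),$$
where $\theta^*_j(x)$ is the twist of gate $j$ in relay $x$. Since $m$ is even, summing over $j$ yields
$$Q_e\circ\pi+Q_e=f_0+f_m .$$

If $\sigma(y_f)=y_{f'}$, then $f'\circ\pi=f+f_0$. Hence $\mathcal A\circ\pi=\mathcal A+f_0$. The left side contains zero, so $f_0\in\mathcal A$ and $\mathcal A\circ\pi=\mathcal A$. Applying this to coordinate functions shows that $\pi$ is affine. The nodes $z_f$ similarly give $f_m\in\mathcal A$.

This holds for $e=1,2,3$, so $\pi$ is a translation by Lemma A.3. A main node is determined by its two ports, so $\sigma$ translates $X\times X$. All translations occur by Step 1. Therefore links $(u,v)$ and $(u',v')$ between main nodes are automorphic exactly when $u+v=u'+v'$.

**Step 3: generic links have equal profiles.** Call a link between main nodes *generic* if its endpoints differ in both coordinates. There are $q^2(q-1)^2$ generic links. They are non-adjacent, and by Step 2 they form $(q-1)^2$ classes.

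Let $(u,v)$ and $(u',v')$ be generic. The affine group is 2-transitive on $X$. So isomorphisms of kind 3 map $(u,v)$ in $G$ to $(u',v')$ in some $G^\theta$.

A light set $S$ misses a gate in every relay, since $m>6r$. Flipping an interior variable changes the twists of its two gates. Working from both ends of each relay toward the missed gate, we can make $\theta$ agree with $\theta^*$ on all other gates. These flips fix every plain node.

By Lemma A.2, $(u',v')$ has the same typed $r$-profile in $G^\theta$ and in $G$. So $(u,v)$ and $(u',v')$ have the same typed $r$-profile in $G$. By Step 1, this is their $r$-profile. ∎

### A.3 Proof of Theorem 4.4

Take $N$ pairwise non-automorphic, non-adjacent links with a common profile $\Pi$, and put $\delta=n-N$. If $N\le n/2$, then $\delta\ge n/2\ge\sqrt{n/2}$. Assume therefore that $N>n/2$. It suffices to prove $N\le\delta^2$.

The profile determines the orbits of both endpoints. Applying automorphisms, we may assume that all the links start at the same node $u$. Their second endpoints form a set $T$ of $N$ nodes in one orbit $O$. By the symmetric argument, the orbit of $u$ also has at least $N>n/2$ nodes, so $u\in O$.

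Put $k=|O|-N\ge1$, so that $\delta=|V\setminus O|+k$. By transitivity, each $w\in O$ has at most $k$ nodes $w'\in O$, including $w$ itself, for which $(w,w')$ is not a link with profile $\Pi$.

**Case 1: the nodes of $O$ do not all have the same neighbors outside $O$.** For $w,w'\in O$, let $M_{ww'}$ count their common neighbors outside $O$. The matrix $M$ has rank at most $|V\setminus O|$ and a constant diagonal $d$. It takes one value $\lambda$ on all links with profile $\Pi$.

Suppose $\lambda=d$. Then all nodes of $T$ have the same outside neighbors as $u$. The classes of nodes with equal outside neighborhoods have equal sizes, and $|T|>|O|/2$. So there is only one class, contrary to the case assumption.

Let $J$ be the all-ones matrix. Then $M-\lambda J$ is symmetric, has a nonzero diagonal, and has at most $k$ nonzero entries per row. Greedy selection gives a nonsingular diagonal principal submatrix of order at least $|O|/k$. Comparing ranks,
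$$N\le|O|\le k\,(|V\setminus O|+1)\le\delta^2 .$$

**Case 2: all nodes of $O$ have the same neighbors outside $O$.** The induced graph $H=G[O]$ is vertex-transitive, and each of its automorphisms extends to $G$ by the identity. The profile determines the distance $j$ between the endpoints in $H$, because orbit labels show which paths stay in $O$.

Suppose $H$ is disconnected. If $j$ is finite, then $T$ lies in one component and $N\le|O|/2$. If $j$ is infinite, then $N=1$, since all links between different components are automorphic. Both contradict $N>n/2$.

So $H$ is connected, and $j\ge2$ because the links are non-adjacent. The spheres of radius $1$ and $j-1$ around $u$ in $H$ avoid $T$, so each has at most $k$ nodes. In particular, $H$ has degree at most $k$. Every node of $T$ has a neighbor in the sphere of radius $j-1$, and so $N\le k^2\le\delta^2$. ∎

### A.4 Proof of Theorem 4.5

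**Construction.** Let $M\in\mathbb F_2^{t\times s}$ be a matrix in which the sum of any nonempty set of rows has weight at least $d\ge1$. Let $m$ be even with $md>6r$. Start from variables $D,K,U_1,\dots,U_t$ and add:

- for each $j\le s$, a relay of length $m$ from $D$ to a new variable $D_j$, with key $K$;
- for each $i\le t$, a *chain* of gates leading from $U_i$ through new variables to a new variable $Y_i$, with one gate of key $D_j$ for each $j$ such that $M_{ij}=1$;
- plain *sources* $(a,k,x)\in\mathbb F_2^{t+2}$, each adjacent to $D^a$, $K^k$ and all $U_i^{x_i}$;
- plain *targets* $v_y$ for $y\in\mathbb F_2^t$, each adjacent to all $Y_i^{y_i}$.

All twists are zero. The sources form one type, the targets form another, and different variables and gates have different types. Let $u$ be the zero source. We consider the $2^t$ links $(u,v_y)$. The only shortest path of each is $(u,\omega,v_y)$.

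**The types are the orbits.** Given $(a,k,x)$, assign the value $k$ to $K$ and the value $a+lk$ to the variable $W_l$ of each relay. Since $m$ is even, $D$ and all $D_j$ get the value $a$. Assign $x_i+la$ to the variable reached after $l$ gates of chain $i$.

The three values at each gate sum to zero. So flipping all variables of value one, and translating the sources and targets accordingly, is an automorphism. These automorphisms are transitive on the sources and on the targets. Each value is a nonzero linear form in $(a,k,x)$, and the two ends of each gate carry distinct, hence independent, forms. So the automorphisms are transitive on every other type too.

**The profiles are equal.** Fix $y,y'$ and a light set $S$. At most $6r/m<d$ relays have all their gates in $S$. The columns of $M$ indexed by the other relays span $\mathbb F_2^t$. Otherwise some nonempty sum of rows would vanish on those columns and have weight less than $d$. Choose a set $I$ of these columns with sum $y+y'$.

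For each $j\in I$, choose a gate of relay $j$ outside $S$. Flip all variables of that relay after the chosen gate, including $D_j$. In each chain, flip a variable exactly when an odd number of the preceding gates have a key $D_j$ with $j\in I$.

Only the twists of the chosen gates change. The variables $D$, $K$ and $U_i$ are not flipped, and $Y_i$ is flipped exactly when $y_i\ne y'_i$. Translating the targets makes these flips admissible, and they map $(u,v_y)$ to $(u,v_{y'})$. By Lemma A.2 with $\theta=\theta'=0$, the two links have the same $r$-profile.

**A conditional GNN separates the links.** Run color refinement with $u$ marked. Call a variable *resolved* when each of its nodes has a unique color. By Lemma A.1, the variables $D$, $K$ and $U_i$ are resolved after $O(1)$ rounds.

Suppose the first end and the key of a gate are resolved. After one round each tap knows its key neighbor. After two, the gate nodes have unique colors. After three, the second end is resolved.

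So all $Y_i$ are resolved after $O(m+w)$ rounds, where $w$ is the largest row weight of $M$. One more round gives the targets distinct colors, and [6, Theorem 5.1] provides the conditional GNN. An automorphism between two of the links would fix $u$, by Lemma A.1, and so would preserve these colors. Hence the links are pairwise non-automorphic.

**Parts (a) and (b).** The graph has $O(2^t+sm+tw)$ nodes. For (b), take the identity matrix, $d=1$ and $m=6r+2$.

For (a), choose $M$ uniformly at random with $s=8t$. By Hoeffding's inequality, a given nonempty sum of rows has weight at most $2t$ with probability at most $e^{-t}$. Since $2^te^{-t}<1$, some matrix works with $d=2t+1$. Let $m$ be the least even integer with $m\ge3r/t$. The number of nodes is then $O(2^t+r+t^2)=O(2^t+r)$.

**Part (c).** In a 2-connected graph every node lies on a $u$–$v$ path, by Menger's theorem. So some $n$-tuple of $u$–$v$ paths covers all nodes. If $(u',v')$ has the same $n$-profile, it has a tuple with the same transcript. Matching positions defines a map $V\to V$ that preserves distances and orbits, and hence features. It is an automorphism sending $(u,v)$ to $(u',v')$. ∎

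### A.5 Proof of Proposition 4.6

**Conditional GNNs.** The inclusion is the dynamic program behind NBFNet [5]. Let the encoder of SP4LP have $L$ layers, and run color refinement with $u$ marked. After $L$ rounds, the color of a node $w$ determines $h(w)$ and whether $w=u$.

A $u$–$w$ walk of length $i$ extends a walk of length $i-1$ to a neighbor of $w$. By induction, the color of $w$ after $L+i$ rounds determines the multiset of embedding sequences of $u$–$w$ walks of each length up to $i$. Shortest paths are the walks of minimum length. So the color of $v$ after $L+n$ rounds determines the SP4LP representation of $(u,v)$. Strictness follows from Theorem 4.5(b).

**Neo-GNN and BUDDY.** Take the torus $C_5\,\square\,C_6$ with constant features, and let $u=(0,0)$, $v=(2,0)$ and $v'=(0,2)$. The graph is vertex-transitive. Each of $(u,v)$ and $(u,v')$ has exactly one shortest path, of length two. So SP4LP merges the two links for every structural encoder.

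BUDDY counts the nodes at distance one from the first endpoint and distance two from the second. This count is $1$ for $(u,v)$ and $0$ for $(u,v')$. Neo-GNN, with two hops and unit node weights, computes the corresponding entry of $(\mathbf A+\beta\mathbf A^2)^2$, where $\mathbf A$ is the adjacency matrix. The entries of $\mathbf A^2$ agree, while those of $\mathbf A^3$ are $1$ and $0$. So the links are not automorphic, and their Neo-GNN scores differ for all small $\beta>0$. ∎
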